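# THE BREGMAN PROXIMAL POINT METHOD WITH A FINITE-DIMENSIONAL BARRIER IN HILBERT SPACE: COUNTEREXAMPLES TO WEAK CONVERGENCE AND A SHARP CONDITION ON NONDECREASING PARAMETERS

Claude

*Autonomous unpublished manuscript*

In Hilbert space, the generalized proximal point method for monotone variational inequalities is known to converge weakly when the operator is both paramonotone and pseudomonotone. Solodov and Svaiter removed the second hypothesis in finite dimension. We show that in infinite dimension neither hypothesis can be removed. Our kernels are sums of a squared Hilbert norm and an arbitrary boundary coercive Bregman function of finitely many constrained variables; the usual entropy kernels on polyhedra are examples. For each such kernel we construct an unbounded, strictly monotone, maximal operator with a zero for which the exact iterates cluster in norm at every point of a sphere of non-solutions. For nondecreasing regularization parameters, the exact and relative-error methods converge weakly on all solvable problems whose domain meets the interior of the feasible set if and only if the parameters grow geometrically. For paramonotone operators and parameters merely bounded away from zero, weak convergence holds outside a set of iterations of weighted density zero.

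**1. Introduction.** Let $H$ be a real Hilbert space, $C\subset H$ a closed convex set with nonempty interior, and $T$ a maximal monotone operator on $H$. The variational inequality problem VIP$(T,C)$ asks for $x^*\in C$ and $v^*\in T(x^*)$ with
$$\langle v^*,x-x^*\rangle\ge 0\qquad\forall x\in C .$$
Suppose that a solution exists and that $\mathrm{Dom}(T)$ meets $\mathrm{int}(C)$. The classical proximal point method, with parameters bounded away from zero, then converges weakly to a solution (Rockafellar 1976). Its subproblems, however, retain the constraints.

The generalized proximal point method (Censor and Zenios 1992, Chen and Teboulle 1993, Eckstein 1993) removes them by solving
$$0\in c_kT(x^k)+\nabla f(x^k)-\nabla f(x^{k-1}),\tag{1}$$
where the gradient of the kernel $f$ blows up on the boundary of $C$. The basic question about this method is whether it inherits Rockafellar's theorem. The difficult case is that of solutions on the boundary.

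Burachik and Iusem (1998) proved weak convergence in Hilbert space under two additional hypotheses on $T$, paramonotonicity and pseudomonotonicity. Solodov and Svaiter (2000) showed that pseudomonotonicity is unnecessary in $\mathbb R^n$, and they also allowed a fixed relative error in (1). Without paramonotonicity, Langenberg (2011) showed that the limit of the iterates is a solution whenever it exists. More recently, Laude (2026) treated relative errors for Legendre kernels when there is an interior zero. Orabona (2026) proved convergence to boundary solutions for a related entropic method on finite-dimensional smooth saddle problems. Such results suggest that the two hypotheses might be artifacts of the proof. We know of no earlier work deciding this in Hilbert space.

We decide it for every kernel of the form $f(p,z)=\frac12\|p\|^2+g(z)$. Here $p$ is unconstrained and infinite-dimensional, and $g$ is any boundary coercive Bregman function on a proper closed convex subset of $\mathbb R^d$. For solvable problems with $\mathrm{Dom}(T)\cap\mathrm{int}(C)\ne\emptyset$, we prove the following.

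* *Neither hypothesis can be dropped.* One bounded sequence with no weak limit is generated by (1), with constant parameters if desired, both for a strictly monotone operator and for a pseudomonotone one. This already happens on a half-space with the entropy barrier.
* *There is an exact condition on the parameters.* For nondecreasing $\{c_k\}$, weak convergence holds for all maximal monotone operators if and only if $\{c_k\}$ grows geometrically.
* *The Solodov–Svaiter theorem survives in a weaker form.* For paramonotone $T$ and $\inf_k c_k>0$, the iterates converge weakly to a solution once a set of iterations of weighted density zero is deleted.

The counterexample is the main contribution. In the examples of Genel and Lindenstrauss (1975) and Güler (1991), norm convergence fails while weak convergence holds. From that tradition we take the idea of drifting slowly through new orthogonal directions. In the planar example of Bolte and Pauwels (2022), the kernel is not a Bregman function. In our example $g$ satisfies all the usual axioms, and the iterates accumulate in norm at points that are not solutions. The two positive results adapt known arguments, which we identify where they are used.

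Section 2 describes the kernels and collects known facts. Section 3 states the algorithm and the theorems. The positive results are proved in §4. The divergent sequence is built in §5, and the two operators that generate it in §6.

We write $\rightharpoonup$ for weak convergence, $N_C$ for the normal cone operator of $C$, and $X^*$ for the solution set of VIP$(T,C)$.

**2. Bregman functions and monotone operators.** For a convex function $f$ differentiable at $y$, let
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
Throughout, $Y$ is a real Hilbert space, $C_0\subset\mathbb R^d$ is closed and convex with nonempty interior, and
$$H=Y\times\mathbb R^d,\qquad C=Y\times C_0,\qquad f(p,z)=\tfrac12\|p\|^2+g(z).\tag{2}$$
The function $g$ is a boundary coercive Bregman function in the sense of Solodov and Svaiter (2000):

**B1.** $g$ is continuous and strictly convex on $C_0$.

**B2.** $g$ is continuously differentiable on $\mathrm{int}(C_0)$.

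**B3.** For each $z\in C_0$, the sublevel sets of $D_g(z,\cdot)$ are bounded.

**B4.** If $z^k\in\mathrm{int}(C_0)$ and $z^k\to z$, then $D_g(z,z^k)\to0$.

**B5.** If $z^k\in\mathrm{int}(C_0)$ tends to a boundary point, then $\langle\nabla g(z^k),z^k-z\rangle\to+\infty$ for each $z\in\mathrm{int}(C_0)$.

For example, consider a polyhedron with nonempty interior in a Hilbert space, defined by finitely many nonconstant continuous affine functions $l_i\ge0$. The kernel $\frac12\|x\|^2+\sum_i l_i(x)\log l_i(x)$ has the form (2), with $Y$ the orthogonal complement of the constraint normals. Polyhedra are the natural examples, since for compact $C_0$ these axioms force $C_0$ to be a polytope (Pauwels 2023).

LEMMA 2.1 (Solodov and Svaiter 2000, Theorem 2.4). *Let $y^k\in C_0$, $z^k\in\mathrm{int}(C_0)$ and $D_g(y^k,z^k)\to0$. If either sequence converges, then both do, with a common limit.*

DEFINITION 2.2. Let $T$ be a monotone operator.

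(a) $T$ is *strictly monotone* if $\langle u-v,x-y\rangle>0$ whenever $u\in T(x)$, $v\in T(y)$ and $x\ne y$.

(b) $T$ is *paramonotone* if $u\in T(x)$, $v\in T(y)$ and $\langle u-v,x-y\rangle=0$ imply $u\in T(y)$ and $v\in T(x)$.

(c) $T$ is *pseudomonotone* if its domain is closed and convex and the following holds. Whenever $y^k\rightharpoonup y$, $v^k\in T(y^k)$ and $\limsup\langle v^k,y^k-y\rangle\le0$, each $x\in\mathrm{Dom}(T)$ admits $v\in T(y)$ with
$$\langle v,y-x\rangle\le\liminf\langle v^k,y^k-x\rangle.$$

Strictly monotone operators are paramonotone. We shall use three standard facts about operators on Hilbert spaces.

**F1.** The sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other (Rockafellar 1970a).

**F2.** A monotone operator with bounded range has a maximal monotone extension with bounded range, and such an extension has full domain (Bauschke and Combettes 2017, Chapter 21).

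**F3.** Let $W$ be a Hilbert space, and let $L(p,q)$ be continuous on $W\times[0,\infty)$, convex in $p$ and concave in $q$. Set $L=-\infty$ for $q<0$. Then $\partial_pL\times\partial_q(-L)$ is maximal monotone (Rockafellar 1970b).

LEMMA 2.3. *If $F$ is maximal monotone with bounded range and $\Omega$ is a nonempty closed convex set, then $F+N_\Omega$ is maximal monotone and pseudomonotone.*

PROOF. By F1 and F2, the sum is maximal and has domain $\Omega$. Take sequences as in Definition 2.2(c), and let $\hat v^k\in F(y^k)$ satisfy $v^k-\hat v^k\in N_\Omega(y^k)$. Then
$$\langle\hat v^k,y^k-x\rangle\le\langle v^k,y^k-x\rangle\qquad\forall x\in\Omega.$$
Taking $x=y$ and comparing with an element of $F(y)$ gives $\langle\hat v^k,y^k-y\rangle\to0$.

Fix $x\in\Omega$. Pass to a subsequence that realizes $\liminf\langle\hat v^k,y^k-x\rangle$ and along which $\hat v^k\rightharpoonup v$. For $w\in F(u)$ we have
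$$0\le\langle\hat v^k-w,y^k-u\rangle\to\langle v-w,y-u\rangle,$$
so $v\in F(y)$. Finally, $\langle\hat v^k,y^k-x\rangle\to\langle v,y-x\rangle$. □

When $y^k\to y$ in norm, this proof does not need the $\limsup$ condition. So $F+N_\Omega$ also has the variant of pseudomonotonicity stated by Solodov and Svaiter.

**3. The inexact generalized proximal point method.** Call $T$ *admissible* if it is maximal monotone, $\mathrm{Dom}(T)\cap\mathrm{int}(C)\neq\emptyset$ and $X^*\ne\emptyset$. We study the hybrid method of Solodov and Svaiter (2000).

**Algorithm 1.** *Fix $\sigma\in[0,1)$, $x^0\in\mathrm{int}(C)$, and parameters with $\inf_kc_k>0$. For $k=1,2,\dots$, find $y^k\in C$, $v^k\in T(y^k)$ and $x^k\in\mathrm{int}(C)$ such that*
$$c_kv^k+\nabla f(x^k)-\nabla f(x^{k-1})=0,\qquad D_f(y^k,x^k)\le\sigma^2D_f(y^k,x^{k-1}).\tag{3}$$

The exact method (1) is the case $y^k=x^k$, and its steps satisfy (3) for every $\sigma$. Since $\nabla f$ is strictly monotone, (1) has at most one solution. Our positive results apply to any infinite sequence satisfying (3). Conditions for solvability of the subproblems can be found in Burachik and Iusem (1998).

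A nondecreasing sequence $\{c_k\}$ *grows geometrically* if there is an integer $N$ with $c_{k+N}\ge2c_k$ for all $k$. Constant and polynomial sequences do not.

THEOREM 3.1. *In the setting (2), let $Y$ be infinite-dimensional and $C_0\ne\mathbb R^d$. Let $\{c_k\}$ be positive and nondecreasing, without geometric growth, and let $x^0\in\mathrm{int}(C)$. There are a sequence $\{x^k\}$ and two admissible operators, with a common zero in $C$, such that:*

*(a) one operator is strictly monotone and the other is pseudomonotone;*

*(b) for each of them, the exact method started at $x^0$ generates $\{x^k\}$;*

*(c) there is a sphere of positive radius in an infinite-dimensional closed affine subspace, every point of which is a norm cluster point of $\{x^k\}$ and solves neither variational inequality.*

THEOREM 3.2. *In the setting (2), let $Y$ be infinite-dimensional and $C_0\ne\mathbb R^d$. For a positive nondecreasing sequence $\{c_k\}$, the following are equivalent.*

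*(i) $\{c_k\}$ grows geometrically.*

*(ii) For every admissible $T$, every sequence generated by Algorithm 1 converges weakly to a solution.*

*(iii) For every strictly monotone admissible $T$, every sequence generated by (1) converges weakly.*

*(iv) For every pseudomonotone admissible $T$, every sequence generated by (1) converges weakly.*

Put $\tau_N=c_1+\dots+c_N$. The *upper weighted density* of a set $E$ of indices is
$$\limsup_{N\to\infty}\ \tau_N^{-1}\sum_{k\in E,\,k\le N}c_k.$$

THEOREM 3.3. *In the setting (2), let $T$ be admissible and paramonotone, and let $\{x^k\}$ be generated by Algorithm 1. There are $\bar x\in X^*$ and a set $E$ of weighted density zero such that $x^k\rightharpoonup\bar x$ as $k\to\infty$, $k\notin E$. If $\{v^k\}$ is bounded, one can take $E=\emptyset$.*

By Theorem 3.1, the set $E$ cannot be omitted in general.

The scope of these results is as follows. The operators of Theorem 3.1 are unbounded and are not defined everywhere. For paramonotone operators, Theorem 3.3 shows that unboundedness is unavoidable. We do not decide whether a Lipschitz operator that is not paramonotone can cause divergence in the setting (2). Nor do we decide whether Theorem 3.3 holds without paramonotonicity.

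**4. Convergence analysis.** In this section $T$ is admissible and the sequences come from Algorithm 1. Expanding the Bregman distances and using (3) gives the four-point identity of Solodov and Svaiter: for $u\in C$,
$$c_k\langle v^k,y^k-u\rangle=D_f(u,x^{k-1})-D_f(u,x^k)+D_f(y^k,x^k)-D_f(y^k,x^{k-1}).\tag{4}$$
Summation yields
$$\sum_{k\le N}c_k\langle v^k,y^k-u\rangle+(1-\sigma^2)\sum_{k\le N}D_f(y^k,x^{k-1})\le D_f(u,x^0).\tag{5}$$

LEMMA 4.1. *(a) For $x^*\in X^*$, the sequence $D_f(x^*,x^k)$ is nonincreasing and $\langle v^k,y^k-x^*\rangle\to0$.*

*(b) $\{x^k\}$ is bounded, $D_f(y^k,x^{k-1})\to0$, and $\|y^k-x^{k-1}\|+\|y^k-x^k\|\to0$.*

*(c) At most one weak cluster point of $\{x^k\}$ belongs to $X^*$.*

PROOF. Monotonicity gives $\langle v^k,y^k-x^*\rangle\ge0$. Hence (a) and the limit $D_f(y^k,x^{k-1})\to0$ follow from (3)–(5), and boundedness follows from B3. The norm limits in (b) are immediate for the $Y$-components. For the other components, apply Lemma 2.1 to convergent subsequences.

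Part (c) is an argument of Opial (1967) type. Let $x=(p,z)$ and $x'=(p',z')$ be weak cluster points in $X^*$, and write $x^k=(p^k,z^k)$. By (a), $D_f(x,x^k)-D_f(x',x^k)$ has a limit $\Delta$. Its quadratic part is affine in $p^k$. Along a subsequence with $x^k\rightharpoonup x$, B4 therefore gives
$$\Delta=-\tfrac12\|p-p'\|^2-\lim D_g(z',z^k)\le0 .$$
By symmetry $\Delta\ge0$. Thus $p=p'$, and $D_g(z',z^k)\to0$ along this subsequence. Lemma 2.1 gives $z=z'$. □

The next proof is an averaging argument of the kind used by Brézis and Lions (1978). Under geometric growth, the last few iterates carry almost all of the weight.

PROPOSITION 4.2. *If $\{c_k\}$ grows geometrically, then $\{x^k\}$ converges weakly to a solution.*

PROOF. Let $x^{k_n}\rightharpoonup\bar x$ and $w\in(T+N_C)(u)$. Suppose that $\alpha=\langle w,\bar x-u\rangle>0$. By monotonicity and (5),
$$\sum_{k\le m}c_k\langle w,y^k-u\rangle\le D_f(u,x^0)\qquad\text{for all }m.$$
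Let $N$ be as in the definition of geometric growth. Fix $i\ge1$ and take $m=k_n+iN$, so that $\tau_{k_n}\le2^{-i}\tau_m$. By Lemma 4.1(b), $y^{k_n+j}\rightharpoonup\bar x$ for $1\le j\le iN$. Dividing by $\tau_m$ and letting $n\to\infty$ gives
$$(1-2^{-i})\alpha-2^{-i}\sup_k|\langle w,y^k-u\rangle|\le0,$$
which is false for large $i$.

Hence $\langle w,u-\bar x\rangle\ge0$ on the graph of $T+N_C$. This operator is maximal by F1, so $\bar x\in X^*$. Lemma 4.1(c) completes the proof. □

We recall the usual consequence of paramonotonicity. For paramonotone $T$ and $x^*\in X^*$,
$$\bar x\in C,\quad w\in T(\bar x),\quad\langle w,\bar x-x^*\rangle\le0\quad\Longrightarrow\quad\bar x\in X^*.\tag{6}$$
Indeed, if $v^*\in T(x^*)$ certifies $x^*$, then $0\le\langle v^*,\bar x-x^*\rangle\le\langle w,\bar x-x^*\rangle\le0$. So $v^*\in T(\bar x)$, and $v^*$ certifies $\bar x$ as well.

The projection in the next proof comes from Lemma 4.5 of Solodov and Svaiter (2000), which produces one bounded subsequence. We need a bound in the mean.

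PROOF OF THEOREM 3.3. The function $a_k(u)=\langle v^k,y^k-u\rangle$ is affine in $u$. For $u\in\mathrm{Dom}(T)$, it is bounded below in $k$ by monotonicity. For $u\in C$, its weighted means are bounded above by (5).

Fix $\hat x\in\mathrm{Dom}(T)\cap\mathrm{int}(C)$. Given $u\in\mathrm{Dom}(T)$, choose $t\in(0,1)$ with $(1-t)\hat x+tu\in C$. Since $a_k(\hat x)$ is bounded below, the weighted means of $a_k(u)$ are bounded above. Hence those of $|a_k(u)|$ are bounded.

Let $Z\subset\mathbb R^d$ be the span of the differences $z-z'$ with $(p,z),(p',z')\in\mathrm{Dom}(T)$. Obtain $\tilde v^k$ from $v^k$ by projecting its $\mathbb R^d$-component onto $Z$. This does not change inner products with differences of points of $\mathrm{Dom}(T)$, so $\tilde v^k\in T(y^k)$ by maximality. The $Y$-component of $\tilde v^k$ tends to zero by (3) and Lemma 4.1(b).

Apply the identity $\langle v^k,u-u'\rangle=a_k(u')-a_k(u)$ to finitely many pairs whose $\mathbb R^d$-differences span $Z$. We obtain a constant $R_0$ with
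$$\tau_N^{-1}\sum_{k\le N}c_k\|\tilde v^k\|\le R_0\qquad\text{for all }N.$$
Thus the complement of $K_R=\{k:\|\tilde v^k\|\le R\}$ has upper weighted density at most $R_0/R$, and $K_R$ is infinite for $R>R_0$.

Suppose that $x^k\rightharpoonup\bar x$ along a subsequence of $K_R$. Along a further subsequence, $\tilde v^k$ converges in norm to some $w$, and $w\in T(\bar x)$ by maximality. Lemma 4.1(a) gives $\langle w,\bar x-x^*\rangle=0$, so $\bar x\in X^*$ by (6). By Lemma 4.1(c), $\bar x$ depends neither on the subsequence nor on $R$. Therefore $x^k\rightharpoonup\bar x$ along every infinite $K_R$. This proves the last assertion of the theorem.

The iterates lie in a ball of a separable subspace, where the weak topology is metrizable. Let $E_i$ be the set of indices at which $x^k$ is farther than $1/i$ from $\bar x$ in such a metric. Each $E_i\cap K_R$ is finite, so $E_i$ has weighted density zero. Choose $N_1<N_2<\cdots$ so that $E_i\cap[1,N]$ has weight at most $\tau_N/i$ for $N\ge N_i$. The sets $E_i$ increase with $i$, so $E=\bigcup_i\big(E_i\cap[N_i,N_{i+1})\big)$ has the required properties. □

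REMARK 4.3. The conclusion of Burachik and Iusem does hold for the kernels (2). If $x^k\rightharpoonup\bar x$ along a subsequence, then (4), B4 and Lemma 4.1(b) give $\langle v^k,y^k-\bar x\rangle\to0$ along it. If $T$ is both pseudomonotone and paramonotone, Definition 2.2(c) with $x=x^*$ and (6) give $\bar x\in X^*$. The whole sequence then converges weakly. So each example in Theorem 3.1 fails only because one of the two hypotheses on the operator is missing.

**5. A divergent sequence.** We first reduce Theorem 3.1 to a model with one barrier variable. Let $W=L^2(\mathbb R)\times\ell^2\times\ell^2$.

PROPOSITION 5.1. *Let $Q:[0,\infty)\to(0,1]$ be strictly decreasing, with $Q(0)=1$ and $MQ(M)\to0$ as $M\to\infty$. Let $\{c_k\}$ be nondecreasing, with $c_1=1$ and without geometric growth. There are $p^k\in W$ and $M_k\ge0$, with $M_0=0$, such that the vectors*
$$x^k=(p^k,Q(M_k)),\qquad v^k=c_k^{-1}(p^{k-1}-p^k,\ M_k-M_{k-1})$$
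*have the following properties.*

*(a) The pairs $(x^k,v^k)$, $k\ge1$, and $(0,0)$ lie in the graph of a strictly monotone maximal operator on $W\times\mathbb R$. They also lie in the graph of a pseudomonotone maximal monotone operator.*

*(b) The sequence $\{x^k\}$ clusters in norm at every point of a sphere of positive radius in the first factor $\ell^2$.*

PROOF OF THEOREMS 3.1 AND 3.2. Rescaling $T$, we may assume $c_1=1$. Write the starting point as $(\hat p,\hat z)$. Choose a boundary point $\bar z$ of $C_0$, and set
$$\varphi(q)=g(\bar z+q(\hat z-\bar z)),\qquad 0\le q\le1.$$
As $q\downarrow0$, B5 gives $\varphi'(q)\to-\infty$, and B1 and B4 give $q\varphi'(q)\to0$. So the inverse $Q$ of $q\mapsto\varphi'(1)-\varphi'(q)$ satisfies the hypotheses of Proposition 5.1.

Take a linear isometry $U:W\to Y$ and define
$$J(p,q)=\big(\hat p+U(p-p^0),\ \bar z+q(\hat z-\bar z)\big).$$
Let $J_0$ be the linear part of $J$. For either operator $T_1$ of Proposition 5.1, put $T(Jx)=\{v:J_0^*v\in T_1(x)\}$, and let $T$ be empty off the range of $J$. After an affine change of variables, $T$ is the product of $T_1$ and the normal cone operator of a point. It therefore inherits maximality, and strict monotonicity or pseudomonotonicity.

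We have $0\in T(J0)$ with $J0\in C$. Each $Jx^k$ lies in $\mathrm{int}(C)$, and $Jx^0=(\hat p,\hat z)$. Moreover,
$$J_0^*\big(\nabla f(Jx^{k-1})-\nabla f(Jx^k)\big)=c_kv^k .$$
Thus $T$ is admissible and $\{Jx^k\}$ is its exact sequence.

If a norm cluster point were a solution, then B4, Lemma 4.1(a) and Lemma 2.1 would make the whole sequence converge to it. This is impossible, and Theorem 3.1 follows.

In Theorem 3.2, (i) implies (ii) by Proposition 4.2, and (ii) implies (iii) and (iv). Each of these implies (i) by Theorem 3.1. □

The rest of the paper proves Proposition 5.1. The idea is as follows. A bump travelling along the real line, with decreasing speed and slowly decreasing height, forms a monotone set together with its backward differences. We fold its path so that it returns infinitely often to a fixed sphere. Folding destroys monotonicity between different returns.

The barrier variable repairs this. Before each return we drive it very close to the boundary. The operator can then push it inward with a very large force throughout the return while barely moving it. That force restores monotonicity against all earlier returns.

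*5.1. The travelling bump.* Fix an even function $\beta\in C^\infty(\mathbb R)$ that is nonnegative, nonincreasing on $[0,\infty)$ and supported in $[-\frac12,\frac12]$, with $\|\beta\|=1$ in $L^2$. Put $\beta_t=\beta(\cdot-t)$ and $\kappa(s)=\langle\beta,\beta_s\rangle$.

The function $\kappa$ is smooth and even, and it vanishes for $|s|\ge1$. It is nonincreasing on $[0,\infty)$, because $\beta$ is a positive mixture of indicators of symmetric intervals. Since $\kappa''(0)=-\|\beta'\|^2<0$, there are $a>0$ and $s_0\in(0,1)$ with
$$-\kappa'(s)\ge as\qquad(0\le s\le s_0).$$
Consequently $1-\kappa(s)\ge\frac a2\min(|s|,s_0)^2$, whereas $\kappa''(s)-\kappa''(0)=O(\min(s^2,1))$. We can therefore fix $A>0$ so that
$$\Gamma(s)=A(1-\kappa(s))+\tfrac12(\kappa''(0)-\kappa''(s))$$
is nonnegative everywhere and at least $2$ for $|s|\ge s_0$.

For $0<\delta\le1$ let
$$G_\delta(s)=\delta^{-1}\big[(1+A\delta^2)\kappa(s+\delta)-\kappa(s)\big].$$
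By Taylor's formula, $G_\delta-\kappa'-\delta(\frac12\kappa''+A\kappa)$ is $\delta^2$ times a function that is bounded and Lipschitz, uniformly in $\delta$. Hence, for some $K>0$ and all real $s$,
$$G_\delta(0)-G_\delta(s)\ge-\kappa'(s)+\delta\Gamma(s)-K\delta^2\min(|s|,1).\tag{7}$$
Taking $s=1$ for the lower bound, and using $\kappa\le1$ for the upper bound, we get
$$\delta\le G_\delta(0)\le A\delta\qquad\text{if }K\delta\le1.\tag{8}$$

Set $B=2(2K+A^2+1)/a$, and fix $\eta\in(0,1)$ so small that
$$A\eta^2\le\tfrac12,\qquad B\eta^2\le\tfrac12,\qquad K\eta+A^2\eta^2\le1,\qquad(2K+A^2)\eta^2\le\tfrac a4 .$$
Also put $\gamma=\min(\frac1{16},\frac a{32})$ and $\Lambda=\|\beta'\|+A+2$.

Suppose that the positive integers are divided into consecutive finite blocks, called *stages*. Let $\lambda_k>0$ be constant on each stage, drop by a factor of at least $2$ from each stage to the next, and satisfy $\sum_k(c_k\lambda_k)^2\le\eta^2$. Define
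$$S_k=\sum_{i\le k}(c_i\lambda_i)^2,\qquad\omega_k=\lambda_ke^{-BS_k},\qquad\delta_k=c_k\omega_k,\qquad\nu_k=c_k\lambda_k^2,$$
$$t_k=\sum_{i\le k}\delta_i,\qquad\rho_k=\prod_{i\le k}(1+A\delta_i^2)^{-1},\qquad P^k=\rho_k\beta_{t_k},\qquad w^k=\frac{P^{k-1}-P^k}{c_k},$$
with $t_0=0$ and $\rho_0=1$. Then $\lambda_k/2\le\omega_k\le\lambda_k$, $\delta_k\le\eta$ and $\frac12\le\rho_k\le1$. Since $\|P^{k-1}-P^k\|\le\delta_k\|\beta'\|+A\delta_k^2$, we also have
$$\|w^k\|\le\Lambda\lambda_k,\qquad\|P^j-P^k\|\le\Lambda\min(|t_j-t_k|,1).\tag{9}$$
We add an index $\infty$, belonging to no stage, with $P^\infty=w^\infty=0$, $\nu_\infty=0$ and $t_\infty=\infty$. Put
$$\Pi_{jk}=\langle w^j-w^k,P^j-P^k\rangle .$$

LEMMA 5.2. *Let $1\le j<k\le\infty$ and $s=t_k-t_j$.*

*(a) If $s\ge s_0$, then $\Pi_{jk}\ge\gamma(\nu_j+\nu_k)$.*

*(b) If $s<s_0$ and $j,k$ lie in different stages, then $\Pi_{jk}\ge\gamma\lambda_js$.*

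*(c) If $j,k$ lie in the same stage, then $\Pi_{jk}\ge\gamma\nu_j\min(s,1)^2$.*

PROOF. By definition, $\langle w^i,\beta_{t_i+s}\rangle=\omega_i\rho_iG_{\delta_i}(s)$ for every real $s$. The case $k=\infty$ follows from (8). For finite $k$,
$$\frac{\Pi_{jk}}{\rho_j\rho_k}=\omega_j\Big[\frac{\rho_j}{\rho_k}G_{\delta_j}(0)-G_{\delta_j}(s)\Big]+\omega_k\Big[\frac{\rho_k}{\rho_j}G_{\delta_k}(0)-G_{\delta_k}(-s)\Big].$$
Write $\Sigma=S_k-S_j\le\eta^2$. Then $0\le1-\rho_k/\rho_j\le A\Sigma$, so (7) and (8) give
$$\begin{aligned}\frac{\Pi_{jk}}{\rho_j\rho_k}\ \ge\ &(\omega_j-\omega_k)|\kappa'(s)|+(\omega_j\delta_j+\omega_k\delta_k)\Gamma(s)\\&-K(\omega_j\delta_j^2+\omega_k\delta_k^2)\min(s,1)-A^2\Sigma\,\omega_k\delta_k .\end{aligned}\tag{10}$$
Note that $\omega_j\ge\omega_k$, $s\ge\delta_k$ and $\rho_j\rho_k\ge\frac14$.

If $s\ge s_0$, the right side of (10) is at least
$$(2-K\eta-A^2\eta^2)(\omega_j\delta_j+\omega_k\delta_k)\ge\tfrac14(\nu_j+\nu_k).$$
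This proves (a).

In case (b) we have $\omega_k\le\omega_j/2$. The right side of (10) is then at least
$$\omega_js\big(\tfrac a2-2K\eta^2-A^2\eta^2\big)\ge\tfrac a8\lambda_js.$$

In case (c) we may assume $s<s_0$, by (a). Now $\omega_j-\omega_k=\omega_j(1-e^{-B\Sigma})\ge\omega_jB\Sigma/2$. Because the $c_i$ are nondecreasing, $\delta_j^2\le\Sigma$, $\delta_k^2\le\Sigma$ and $\Sigma\ge c_j\lambda_js$. The right side of (10) is therefore at least
$$\omega_js\Sigma\big(\tfrac{aB}2-2K-A^2\big)=\omega_js\Sigma\ge\tfrac12\nu_js^2.\qquad\square$$

*5.2. The stages and the barrier variable.* We group the stages into cycles. Each cycle consists of a *descent*, a *visit* and an *exit*, in this order. Write $\mathcal V_n$ for the set of indices in the $n$th visit, and $q^k=Q(M_k)$. Put
$$\varepsilon_n=2^{-n}\eta^2,\qquad\theta_n=4^{-n-1}.$$

Suppose that the first $n-1$ cycles have been defined and end at $k_{n-1}$, where $k_0=0$. Set
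$$q_*=\min_{0\le k\le k_{n-1}}q^k,\qquad V_n=\max(n+1,\ 2/q_*).$$
For an index $k_n>k_{n-1}$, still to be chosen, define $\lambda>0$ and $\bar\delta$ by
$$\lambda^2\sum_{k_{n-1}<k\le k_n}c_k^2=\varepsilon_n,\qquad\bar\delta=\lambda c_{k_n}.$$

The number $\bar\delta$ can be made arbitrarily small. Indeed, growth is not geometric, so for each $N>k_{n-1}$ there is $k$ with $c_{k+2N}<2c_k$. With $k_n=k+2N$, each of the last $N$ terms of the sum exceeds $c_{k_n}^2/4$. Hence $\bar\delta^2\le4\varepsilon_n/N$. Note also that $\lambda\le\bar\delta$.

Let the exit be the shortest final block of $(k_{n-1},k_n]$ with $\lambda\sum c_k\ge16$. Let $\mathcal V_n$ be the shortest block immediately before it with the same property. The remaining indices form the descent.

For small $\bar\delta$ these blocks exist, since $\lambda\sum c_k\ge\varepsilon_n/\bar\delta$ over the cycle. The visit and the exit each have $\lambda\sum c_k\le17$. The descent therefore has $\lambda^2\sum c_k^2\ge\varepsilon_n-34\bar\delta\ge\varepsilon_n/2$.

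Define $\lambda_k$ and $M_k=M_{k-1}+c_k\mu_k$ by the following table.

| | descent | visit | exit |
|---|---|---|---|
| $\lambda_k$ | $\lambda$ | $\lambda/2$ | $\lambda/4$ |
| $\mu_k$ | $1$ | $-V_n$ | $1$ |

Let $c_*$ be the last parameter of the descent, and put $\bar\nu_n=\lambda^2c_*\le\lambda\bar\delta\le\bar\delta^2$. The descent increases $M_k$ by at least $\varepsilon_n/(2\bar\nu_n)$. The visit decreases it by at most $17V_n/\lambda\le17V_n\bar\delta/\bar\nu_n$. So, for small $\bar\delta$, throughout the visit and the exit we have $M_k>\varepsilon_n/(4\bar\nu_n)$, that is,
$$q^k<\bar q_n:=Q\big(\varepsilon_n/(4\bar\nu_n)\big).$$

Since $MQ(M)\to0$, we have $\bar q_n/\bar\nu_n\to0$ as $\bar\delta\to0$. We now fix $k_n$ with $\bar\delta\le1$ small enough for all of the above, and also for
$$\xi_n:=V_n\bar q_n\le\frac{\gamma\bar\nu_n}{512\Lambda^2},\qquad\bar q_n\le\frac{q_*}2,\qquad4\Lambda\lambda\le\theta_n\int\beta.\tag{11}$$
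If $n>1$, we also require $\lambda\le\lambda_{k_{n-1}}/2$. This completes the induction.

The sequence $\{\lambda_k\}$ meets the requirements of §5.1. The position $t_k$ advances by between $4$ and $9$ during each visit, and by at least $2$ during each exit. In particular $t_k\to\infty$. Furthermore $q^k\to0$, $\xi_n\le1$, $\xi_n\to0$, and
$$\bar q_{n+1}\le\bar q_n/2,\qquad\bar q_{n+1}<q^k<\bar q_n\quad(k\in\mathcal V_n).\tag{12}$$

LEMMA 5.3. *(a) If $j\in\mathcal V_n$ and $k\notin\mathcal V_n$, where $1\le k\le\infty$, then $\Pi_{jk}\ge32\xi_n$.*

*(b) If $j,k\in\mathcal V_n$ are distinct, then $\Pi_{jk}\ge4\xi_n^2$ and $\Pi_{jk}\ge4\xi_n\|P^j-P^k\|^2$.*

*(c) For each finite $j\ge1$, $\ \pi_j:=\inf_{k\ne j}\Pi_{jk}>0$.*

PROOF. Let $j\in\mathcal V_n$. Then $\nu_j\ge\bar\nu_n/4$. Both $\delta_j$ and $\delta_{j+1}$ are at least $c_j\lambda_j/4$, so $|t_k-t_j|\ge c_j\lambda_j/4$ for $k\ne j$. For $k\notin\mathcal V_n$, Lemma 5.2(a),(b) therefore give $\Pi_{jk}\ge\gamma\nu_j/4\ge\gamma\bar\nu_n/16$. Part (a) follows from (11).

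In (b), put $s=|t_j-t_k|$. Lemma 5.2(c) gives $\Pi_{jk}\ge\frac14\gamma\bar\nu_n\min(s,1)^2$. Since $s\ge c_*\lambda/4$, $c_*\ge1$ and $\bar\nu_n\le1$, we have $\min(s,1)^2\ge\bar\nu_n/16$. Both claims now follow from (9) and (11).

For (c), every $\Pi_{jk}$ is positive, and $\Pi_{jk}\ge\gamma\nu_j$ for all but finitely many $k$. □

*5.3. Folding the path.* Write $\mathcal V_n=(k',k'']$. Choose $i_n\in\mathcal V_n$ with $t_{k'}+1\le t_{i_n}\le t_{k''}-1$, and put
$$b_n=\beta_{t_{i_n}},\qquad I_n=[t_{k'}-\tfrac12,\ t_{k''}+\tfrac12].$$
We record the properties of these objects that will be used.

* The intervals $I_n$ are disjoint and have length at most $10$.
* The $b_n$ are orthonormal, and $b_n$ is supported in $I_n$.
* If $k\notin\mathcal V_n$, then $P^k$ and $w^k$ are orthogonal to $b_n$.
* If $k\in\mathcal V_n$, then $P^k$ is supported in $I_n$. If $k$ belongs to a later cycle, then $P^k$ vanishes on $I_n$.

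Let $\{u_n\}$ be unit vectors of $\ell^2$ that cluster at every unit vector. Put $\alpha_n=2^{-n}$ and $\tilde u_n=(1-\alpha_n^2)^{1/2}u_n$. For compactly supported $P\in L^2(\mathbb R)$ define
$$RP=\Big(P-\sum_n(1-\alpha_n)\langle P,b_n\rangle b_n,\ \ \sum_n\langle P,b_n\rangle\tilde u_n\Big)\in L^2(\mathbb R)\times\ell^2 .$$
The map $R$ is linear, and
$$\langle RP,RP'\rangle=\langle P,P'\rangle+\sum_{m\ne n}\langle P,b_m\rangle\langle P',b_n\rangle\langle\tilde u_m,\tilde u_n\rangle .\tag{13}$$

Let $\{e_n\}$ be the standard basis of the second factor $\ell^2$ of $W$. Put $r^k=V_nq^ke_n$ for $k\in\mathcal V_n$, and $r^k=0$ outside the visits. Our sequence is $p^k=(RP^k,r^k)$. Thus
$$x^k=(RP^k,\ r^k,\ q^k),\qquad v^k=(Rw^k,\ \dot r^k,\ \mu_k),\qquad\dot r^k=(r^{k-1}-r^k)/c_k .$$
We also set $x^\infty=v^\infty=0$. The $n$th coordinates of $r^k$ and $\dot r^k$ are at most $\xi_n$ in absolute value, and $\|x^j-x^k\|\le4$ for all $j,k$.

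We have $RP^{i_n}=\rho_{i_n}(\alpha_nb_n,\tilde u_n)$, while $r^{i_n}\to0$ and $q^{i_n}\to0$. So $\{x^k\}$ clusters in norm at every point of the sphere of radius $\lim\rho_k\ge\frac12$ in the first factor $\ell^2$. This proves Proposition 5.1(b).

**6. The two operators.** We now prove Proposition 5.1(a). All indices range over $\{1,2,\dots,\infty\}$.

*6.1. The pseudomonotone operator.* We split $v^k$ into a bounded vector and a normal to a fixed cone. Put
$$l_m=\big(\mathbf 1_{I_m}+(\alpha_m^{-1}-1)\langle\mathbf 1_{I_m},b_m\rangle b_m,\ 0\big),\qquad a_n=\sum_{m<n}\theta_ml_m .$$
Then $\langle l_m,RP\rangle=\int_{I_m}P$ and $\|l_m\|\le4/\alpha_m$. Hence $\|a_n\|\le1$ and $0\le\langle a_n,RP^k\rangle\le1$ for all $k$. Moreover,
$$\langle a_n,RP^k\rangle=0\quad(k>k_{n-1}),\qquad\langle a_n,RP^k\rangle\ge\frac{\theta_m}2\int\beta\quad(k\in\mathcal V_m,\ m<n).\tag{14}$$

Let $\zeta_n=(a_n,e_n,-V_n)$. Using (14), and $V_nq^k\ge2$ for $k\le k_{n-1}$, we obtain
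$$\langle\zeta_n,x^k\rangle=0\quad(k\in\mathcal V_n),\qquad\langle\zeta_n,x^k\rangle\le-\tfrac12V_nq^k\quad(k\notin\mathcal V_n).\tag{15}$$
Thus the closed convex cone
$$\Omega=\{x:\langle\zeta_n,x\rangle\le0\ \text{ for all }n\}$$
contains every $x^k$, and $\zeta_n\in N_\Omega(x^k)$ for $k\in\mathcal V_n$.

Define $\hat v^k=v^k-\zeta_n$ for $k\in\mathcal V_n$, and $\hat v^k=v^k$ outside the visits. These vectors are bounded. Their last component is $0$ during visits and at $k=\infty$, and it is $1$ otherwise.

LEMMA 6.1. *For all $j\ne k$, $\ \langle\hat v^j-\hat v^k,x^j-x^k\rangle\ge\frac12\Pi_{jk}$.*

PROOF. By (13),
$$\langle Rw^j-Rw^k,RP^j-RP^k\rangle=\Pi_{jk}$$
unless $j$ and $k$ belong to two different visits. We distinguish three cases.

*Neither index belongs to a visit.* Then $r^j=r^k=0$. The last components contribute $0$, or a positive amount if one index is $\infty$. The total is at least $\Pi_{jk}$.

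*Both indices belong to $\mathcal V_n$.* The vectors $\zeta_n$ cancel, and so do the last components. The only additional term is $\langle\dot r^j-\dot r^k,r^j-r^k\rangle\ge-2\xi_n^2$. Lemma 5.3(b) gives the claim.

*One index, say $j$, belongs to $\mathcal V_m$, and $k\notin\mathcal V_m$.* If $k$ belongs to a visit $\mathcal V_n$, we arrange that $m<n$.

We first show that the factor $L^2(\mathbb R)\times\ell^2$ contributes at least $\Pi_{jk}$. By (14), the term $-a_m$ of $\hat v^j$ contributes $\langle a_m,RP^k\rangle\ge0$. This suffices if $k$ is in no visit. If $k\in\mathcal V_n$, the correction in (13) is at least
$$-\|w^j\|-\|w^k\|\ge-2\Lambda\lambda_j,$$
while the term $-a_n$ of $\hat v^k$ contributes $\langle a_n,RP^j\rangle\ge\frac12\theta_m\int\beta$. The sum of these two amounts is nonnegative by (11).

Next, the coordinate $e_m$ contributes at least $-(1+2\xi_m)\xi_m\ge-3\xi_m$. If $k\in\mathcal V_n$, the coordinate $e_n$ likewise contributes at least $-3\xi_n$. No other coordinate of $r^j-r^k$ is nonzero. The last components contribute either $0$ or $q^k-q^j\ge-\xi_m$. By Lemma 5.3(a), these losses add up to at most $\frac7{32}\Pi_{jk}$. □

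By Lemma 6.1 and F2, the pairs $(x^k,\hat v^k)$ lie in the graph of a maximal monotone operator $F$ with bounded range. The operator $F+N_\Omega$ contains every pair $(x^k,v^k)$, including $(0,0)$. It is maximal monotone and pseudomonotone by Lemma 2.3.

*6.2. The strictly monotone operator.* We subtract from the pairs $(x^k,v^k)$ a strictly monotone operator that degenerates at $q=0$, and then extend what remains. Let
$$\psi(q)=\sum_n\min(q,\bar q_n)\qquad(q\ge0).$$
This function is continuous and concave. It vanishes at $0$, is positive for $q>0$, and has infinite slope at $0$. Write $\psi'$ for its right derivative. By (12), $\psi$ is affine with slope $n$ on $(\bar q_{n+1},\bar q_n)$, and
$$\psi(q^k)\le(n+1)\bar q_n\le\xi_n\qquad(k\in\mathcal V_n).$$

For a continuous positive semidefinite quadratic form $h$ on $W$, put
$$S_h(p,q)=\big(\psi(q)\nabla h(p),\,-\psi'(q)h(p)\big)\quad(q>0),\qquad S_h(0,0)=0 .$$
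We shall use the identity
$$\begin{aligned}\langle\psi(q)\nabla h(p)-\psi(q')\nabla h(p'),\,p-p'\rangle={}&(\psi(q)+\psi(q'))\,h(p-p')\\&+(\psi(q)-\psi(q'))(h(p)-h(p')).\end{aligned}\tag{16}$$
Let $h_1(p)$ be half the squared norm of the component of $p$ in the first factor $\ell^2$.

LEMMA 6.2. *The vectors $\bar v^k=v^k-S_{h_1}(x^k)$ satisfy $\langle\bar v^j-\bar v^k,x^j-x^k\rangle\ge\frac14\Pi_{jk}$ for all $j\ne k$.*

PROOF. Outside the visits, $S_{h_1}(x^k)=0$ and $\bar v^k=\hat v^k$. So Lemma 6.1 settles the case in which neither index belongs to a visit.

If $j,k\in\mathcal V_n$, then $v^j-v^k=\hat v^j-\hat v^k$. Since $\psi$ is affine between $q^j$ and $q^k$, identity (16) and Lemma 5.3(b) give
$$\begin{aligned}\langle S_{h_1}(x^j)-S_{h_1}(x^k),x^j-x^k\rangle&=(\psi(q^j)+\psi(q^k))\,h_1(p^j-p^k)\\&\le\xi_n\|P^j-P^k\|^2\le\tfrac14\Pi_{jk}.\end{aligned}$$
The claim follows from Lemma 6.1.

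Now let $j\in\mathcal V_m$ and $k\notin\mathcal V_m$. Using $h_1\le\frac12$ along the sequence, we get
$$\langle S_{h_1}(x^j),x^j-x^k\rangle\le2\xi_m+\tfrac12mq^k .$$
On the other hand, $\langle\zeta_m,x^j-x^k\rangle\ge\frac12V_mq^k\ge\frac12mq^k$ by (15). Hence, by Lemma 5.3(a),
$$\langle\bar v^j-\hat v^j,x^j-x^k\rangle\ge-2\xi_m\ge-\tfrac1{16}\Pi_{jk}.$$
The same estimate holds with $j$ and $k$ interchanged if $k$ belongs to another visit. Adding these estimates to Lemma 6.1 completes the proof. □

It remains to add small terms that make the subtracted operator strictly monotone in all directions. Enumerate as $E_1,E_2,\dots$ the orthogonal projections of $W$ onto the subspaces $L^2(l,l+1)$, $l\in\mathbb Z$, and onto the lines $\mathbb Re_n$. For weights $\varpi_i\in(0,2^{-i}]$, set
$$h_0(p)=\tfrac12\sum_i\varpi_i\|E_ip\|^2,\qquad\chi(q)=\sum_i\varpi_i\max(q-2^{-i},0).$$
For each $i$, only finitely many $k$ have $E_ip^k\ne0$ or $q^k>2^{-i}$. We can therefore choose each $\varpi_i$ so small that the $i$th terms contribute at most $2^{-i}\pi_k/32$ to the norm of
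$$\epsilon^k:=S_{h_0}(x^k)+(0,\chi(q^k)),$$
for every finite $k\geq1$. Then $\|\epsilon^k\|\le\pi_k/32$, and $\epsilon^\infty=0$. Since $\|x^j-x^k\|\le4$,
$$|\langle\epsilon^j-\epsilon^k,x^j-x^k\rangle|\le\tfrac14\Pi_{jk}.$$
By Lemma 6.2, the pairs $(x^k,\bar v^k-\epsilon^k)$ form a monotone set. Let $T_0$ be any maximal monotone extension of it.

The form $h=h_0+h_1$ vanishes only at $0$, and $\chi$ is continuous and strictly increasing on $[0,\infty)$. Let $S$ be the maximal monotone operator that F3 associates with
$$L(p,q)=\psi(q)h(p)-\int_0^q\chi .$$
Since $\psi$ has infinite slope at $0$,
$$\mathrm{Dom}(S)=\{(p,q):q>0\}\cup\{(0,0)\}.$$

Let $v\in S(p,q)$ and $v'\in S(p',q')$. Identity (16) and the subgradient inequality in $q$ give
$$\langle v-v',(p-p',q-q')\rangle\ge(\psi(q)+\psi(q'))\,h(p-p')+(\chi(q)-\chi(q'))(q-q').$$
The second term is positive if $q\ne q'$. If $q=q'$ and $p\ne p'$, then $q>0$ and the first term is positive. So $S$ is strictly monotone.

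The point $x^1$ belongs to $\mathrm{Dom}(T_0)$ and to the interior of $\mathrm{Dom}(S)$. By F1, $T_0+S$ is maximal monotone, and it is strictly monotone because $S$ is. Finally, $S_{h_1}(x^k)+\epsilon^k\in S(x^k)$ for $1\le k\le\infty$. Therefore
$$v^k=(\bar v^k-\epsilon^k)+\big(S_{h_1}(x^k)+\epsilon^k\big)\in(T_0+S)(x^k),$$
and in particular $0\in(T_0+S)(0)$. This proves Proposition 5.1, and with it Theorems 3.1 and 3.2. □
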